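# Optimal shrinkage mean estimation with unknown covariance matrices and logarithmically many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a $p$-dimensional mean can be estimated from $n$ normal observations when the covariance matrix is unknown and $n$ is of order $\log p$. The covariance may be any matrix with eigenvalues in $[1/c,c]$, and the scaled means are drawn from any distribution with finite variance. Away from critical points, the best estimator that does not use the order of the variables performs as if the covariance were known and block diagonal. The blocks minimize an explicit penalized log-determinant. In particular, ignoring all correlations is asymptotically optimal below the sample size $\log p/\log\{(c+c^{-1})/2\}$, and this constant is sharp. A data-driven estimator attains the optimal risk for banded, stationary and other approximately block diagonal covariances, with the variables in unknown order.

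*Keywords:* Compound decision; Empirical Bayes; Large $p$ small $n$; Principal partition; Shrinkage estimator.

## 1. Introduction

A gene expression study typically measures thousands of correlated genes on a few dozen subjects. The sample means are then noisy, and it is standard to shrink them by pooling information across genes. Correlation offers a second source of improvement, because the error in one sample mean is informative about the errors in others. To use it, one has to find the correlations in the same few samples. How much of this second improvement is really available?

Shrinkage with an unknown covariance matrix goes back to James and Stein (1961), and was developed for general quadratic losses and $n>p$ by Berger et al. (1977). For $p>n$, Tong et al. (2012) assumed a diagonal covariance, while Chételat and Wells (2012) used a generalized inverse. Wang et al. (2014) allowed any covariance with bounded spectrum and attained the best linear combination of the sample mean and a constant vector; see also Bodnar et al. (2019). These results compare an estimator with the sample mean or with a chosen family of rules. They do not identify the best possible risk.

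For independent coordinates that risk is known. Under regularity conditions, a coordinatewise rule is asymptotically as good as any permutation equivariant rule (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). Han and Zhang (2026) and Chen et al. (2026) show that empirical Bayes estimation based on the marginal distributions remains valid under dependence. At the other extreme, a sparse covariance can be estimated consistently if $n/\log p\to\infty$ (Bickel and Levina, 2008). The rates of Han et al. (2023) for aligning covariance matrices also become informative at this point. The transition therefore takes place at $n\asymp\log p$.

We find the optimal risk throughout this transition, for every covariance with bounded spectrum. The answer is given by the principal partition of a submodular function (Narayanan, 1991), which Chan et al. (2016) proposed as a clustering criterion.

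The closest results concern matching. Dai et al. (2019) found the thresholds for aligning two Gaussian databases. Wang and Hu (2026) showed that a partition criterion, shared information, governs the matching of objects seen in several views, and arXiv:2612.35029 treats Gaussian views with an unknown law. Those models correspond roughly to a covariance made of many independent copies of one block. Here no blocks are given, the covariance may be dense, and the target is the estimation risk. Our formula is also similar in spirit to that of Lee et al. (2025) for arbitrary weakly dense planted subgraphs, although the proof is different.

Section 2 gives the optimal risk, and Section 3 constructs a data-driven estimator. Section 4 contains examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

Given $\mu$, let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors. Both $n$ and $\Sigma$ may depend on $p$, and all limits are taken as $p\to\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Fix $c>1$, and let $\mathcal C$ be the set of symmetric matrices with all eigenvalues in $[1/c,c]$.

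**Assumption 2.1.** $\Sigma\in\mathcal C$, and the coordinates of $\theta=\sqrt n\,\mu$ are i.i.d. from a fixed distribution $G$ with finite variance.

The eigenvalue condition is that of Wang et al. (2014). The scaling corresponds to case (II) of their Corollary 3.1, where signal and noise are comparable. The risk of an estimator $\delta$ is
$$R(\delta,\Sigma)=\frac np\,E|\delta-\mu|^2 .$$
If the covariance were known to equal $B$, the smallest risk would be
$$r(B)=\frac1p\,E\big|\theta-E(\theta\mid\theta+Z)\big|^2,\qquad Z\sim N(0,B).$$
For normal $G$ with variance $s$, this is $p^{-1}{\rm tr}\{sB(sI+B)^{-1}\}$.

Our benchmark is
$$R^*(\Sigma)=\inf_\delta\max_\Pi R(\delta,\Pi\Sigma\Pi'),\tag{1}$$
where $\Pi$ ranges over permutation matrices. The estimator in (1) may depend on $G$ and $\Sigma$, so only the order of the variables is hidden from it. Thus $R^*(\Sigma)$ bounds from below the risk at $\Sigma$ of every permutation equivariant procedure, including linear, thresholding and spectral methods. We define $R^*_{\rm cov}(\Sigma)$ in the same way for estimating the covariance under the loss $p^{-1}\|\hat\Sigma-\Sigma\|^2$.

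Let $\tau$ be a uniform random permutation, and put $C_{ab}=\Sigma_{\tau(a)\tau(b)}$. Given $\tau$, let $Z_1,Z_2,\dots$ be i.i.d. $N(0,C)$. All of these are independent of $\theta$. Write $Z_{1:m}=(Z_1,\dots,Z_m)$ and ${\rm mmse}(\theta\mid U)=E|\theta-E(\theta\mid U)|^2$. The Bayes rule under the uniform prior on permutations is equivariant, so it attains (1). After an orthogonal transformation of the sample, this gives
$$pR^*(\Sigma)={\rm mmse}(\theta\mid\theta+Z_n,\ Z_{1:n-1}).\tag{2}$$
In particular, $R^*$ is nonincreasing in $n$.

For a partition $\mathcal P$ of $\{1,\dots,p\}$ into $|\mathcal P|$ blocks, let $\Sigma_{\mathcal P}$ be $\Sigma$ with all entries between different blocks set to zero. The information lost by doing so is
$$d(\mathcal P)=\tfrac12\log\det\Sigma_{\mathcal P}-\tfrac12\log\det\Sigma\ \ge 0 .$$
The first theorem measures what a sample reveals about the covariance.

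**Theorem 2.1.** *Uniformly over $\Sigma\in\mathcal C$ and $m=O(\log p)$, the mutual information satisfies*
$$I(\tau;Z_{1:m})=\min_{\mathcal P}\big\{m\,d(\mathcal P)+(p-|\mathcal P|)\log p\big\}+o(p\log p).$$

For $t>0$, let $\mathcal P_t$ be any minimizer in
$$\phi(t)=\min_{\mathcal P}\big\{d(\mathcal P)+t(p-|\mathcal P|)\big\},\tag{3}$$
and put $\Sigma^{(t)}=\Sigma_{\mathcal P_t}$. Our main result says that $\Sigma^{(t)}$, at $t=\log p/n$, is the part of $\Sigma$ that can be used.

**Theorem 2.2.** *Suppose that Assumption 2.1 holds and $\log p/n\to\lambda\in(0,\infty)$. For every $0<\xi<\min(1,\lambda)$,*
$$r\big((1-\xi)\Sigma^{(\lambda-\xi)}\big)-o(1)\ \le\ R^*(\Sigma)\ \le\ r\big((1+\xi)\Sigma^{(\lambda+\xi)}\big)+o(1),$$
$$p^{-1}\|\Sigma-\Sigma^{(\lambda-\xi)}\|^2-o(1)\ \le\ R^*_{\rm cov}(\Sigma)\ \le\ p^{-1}\|\Sigma-\Sigma^{(\lambda+\xi)}\|^2+o(1).$$

The partitions $\mathcal P_t$ become finer as $t$ increases, and $r(u\Sigma^{(t)})$ is nondecreasing in both $u$ and $t$ (see A.1). Any subsequential limit $r_\infty(u,t)$ is therefore continuous almost everywhere. If it is continuous at $(1,\lambda)$, then along that subsequence
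$$R^*(\Sigma)\to r_\infty(1,\lambda).$$
Jumps do occur, as Section 4 shows. For normal $G$, the factors $1\pm\xi$ can be omitted.

**Corollary 2.1.** *Let $\lambda^*=\log\{(c+c^{-1})/2\}$, and suppose that Assumption 2.1 holds.*

*(I) If $\limsup n/\log p<1/\lambda^*$, then $R^*(\Sigma)\ge r({\rm diag}\,\Sigma)-o(1)$. A coordinatewise rule attains this bound if $n\to\infty$ or if all variances are equal.*

*(II) If $\liminf n/\log p>1/\lambda^*$ and $G$ is a nondegenerate normal law, there are matrices $\Sigma\in\mathcal C$ with equal variances such that $\limsup\{R^*(\Sigma)-r({\rm diag}\,\Sigma)\}<0$.*

Part (I) includes bounded $n$. Suppose that all variances equal $\sigma^2$ and that $G$ is normal with variance $s$. The estimator of Wang et al. (2014) has limiting loss $s\sigma^2/(s+\sigma^2)$, by their Theorem 3.2. Below the threshold, no equivariant procedure improves on this value for any correlation structure in $\mathcal C$. Above it, improvement is possible. To indicate the scale, $\log p/\lambda^*$ is about 40 when $c=2$ and $p=7129$, the number of genes in their application.

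## 3. Data-driven shrinkage estimators

We now construct an estimator that knows neither $\Sigma$ nor $G$. Let $Y=\sqrt n\bar X$, let $S$ be the sample covariance matrix, and fix an integer $k\ge c$. A subscript $A$ denotes the subvector or principal submatrix indexed by the set $A$.

First, let $\hat{\mathcal P}$ minimize
$$\tfrac12\log\det S_{\mathcal P}+\hat t\,(p-|\mathcal P|),\qquad \hat t=(1+n^{-1/2})\frac{\log p}{n},\tag{4}$$
over partitions whose blocks have at most $k$ elements. For $A\in\hat{\mathcal P}$, let $\hat\Sigma_A$ be $S_A$ with its eigenvalues truncated to $[1/k,k]$.

Next, estimate the characteristic function of $G$ by
$$\hat\psi(u)=\frac1p\sum_{j=1}^p\exp\{iuY_j+u^2\min(S_{jj},k)/2\}.$$
Let $\hat G$ minimize $\int\min\{1,|\hat\psi(u)-\psi_H(u)|\}e^{-u^2}du$, to within $1/p$, over distributions $H$ with $\int x^2dH\le|Y|^2/p$. Here $\psi_H$ is the characteristic function of $H$.

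Finally, let $\eta_{H,B}(y)$ be the posterior mean of a vector with i.i.d. $H$ coordinates that is observed in $N(0,B)$ noise. The estimator is
$$\hat\mu_A=n^{-1/2}\,\eta_{\hat G,\hat\Sigma_A}(Y_A),\qquad A\in\hat{\mathcal P}.$$

Let $\phi_k(t)$ be the minimum in (3) over partitions with blocks of size at most $k$, and put
$$\varepsilon_k=\limsup_p\ \{\phi_k(\lambda)-\phi(\lambda)\}/p .$$

**Theorem 3.1.** *Under the conditions of Theorem 2.2,*
$$R(\hat\mu,\Sigma)\le r\big((1+\xi)\Sigma^{(\lambda+\xi)}\big)+K\varepsilon_k^{1/4}+o(1),$$
*where $K$ depends only on $c$, $G$, $\lambda$ and $\xi$.*

Thus $\hat\mu$ attains the upper bound of Theorem 2.2 if $\varepsilon_k=0$, and approaches it as $k$ grows if $\varepsilon_k\to0$. The first case occurs whenever the blocks of $\mathcal P_\lambda$ have size at most $k$, however dense $\Sigma$ is. For the second, let $\mathcal R$ be any partition with blocks of size at most $k$. Using the common refinement of $\mathcal R$ and $\mathcal P_\lambda$ in (3), together with (A1) and (A2) below, gives
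$$\phi_k(\lambda)-\phi(\lambda)\le K\|\Sigma-\Sigma_{\mathcal R}\|^2 .$$
Taking consecutive intervals as blocks shows that $\varepsilon_k\to0$ for matrices of bounded bandwidth and for Toeplitz matrices with a fixed spectral density. The same holds after any reordering of the variables.

## 4. Examples

**Autoregressive correlation.** Let the correlations be $\rho^{|i-j|}$, as in the simulations of Wang et al. (2014), and put $\lambda_\rho=-\frac12\log(1-\rho^2)$. By the Markov property, splitting the largest index off a block raises $d$ by at most $\lambda_\rho$. Merging two blocks that contain neighboring indices lowers $d$ by at least $\lambda_\rho$. Hence $\Sigma^{(t)}={\rm diag}\,\Sigma$ for $t>\lambda_\rho$, and $\Sigma^{(t)}=\Sigma$ for $t<\lambda_\rho$. With unit variances and normal $G$ of variance $s$, Szegő's theorem gives
$$R^*(\Sigma)\to\begin{cases}s/(1+s),&\lambda>\lambda_\rho,\\[2pt] s\left\{1+s^2+2s\dfrac{1+\rho^2}{1-\rho^2}\right\}^{-1/2},&\lambda<\lambda_\rho.\end{cases}$$
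For $s=1$ and $\rho=0.9$, the risk drops from $0.5$ to $0.218$ at $n\approx1.20\log p$.

**Groups of correlated variables.** Let $\Sigma$ consist of independent groups of size $q$, with correlation $\rho>0$ inside each group. Merging $b$ singletons from one group lowers $d$ by
$$f(b)=-\tfrac12\big[(b-1)\log(1-\rho)+\log\{1+(b-1)\rho\}\big].$$
Since $f$ is convex and $f(1)=0$, there is a single transition, at $\lambda=f(q)/(q-1)$. For $q=10$ and $\rho=1/2$, the known-covariance risk is attained once $n$ exceeds about $3.97\log p$. A true pairwise correlation exceeds a variable's largest spurious sample correlation only from $n\approx\log p/\lambda_\rho\approx6.95\log p$. The groups can therefore be used well before individual correlations stand out.

**Random eigenvectors.** Some condition is needed for a data-driven estimator to attain $R^*$. Let $G$ be normal and $p$ even. Let $\Sigma$ have Haar distributed eigenvectors and eigenvalues $c$ and $1/c$ in equal numbers, and put $\sigma^2=(c+c^{-1})/2$. Since $d(\mathcal P_t)\le tp$, Theorem 2.2 gives $R^*(\Sigma)\le r(\Sigma)+O(\sqrt\lambda)+o(1)$.

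On the other hand, $E(\Sigma\mid Z_{1:j})$ is scalar on the orthogonal complement of the data, by rotation invariance, and has trace $p\sigma^2$. It is therefore within $O(\sqrt j)$ of $\sigma^2I$ in Frobenius norm. By Lemmas A.1 and A.4, an estimator that is not told $\Sigma$ has average risk at least $r(\sigma^2I)-o(1)$. For small $\lambda$, this exceeds $R^*(\Sigma)$ by a constant.

## 5. Conclusion

With $n$ of order $\log p$, the usable part of an unknown covariance matrix is its block diagonal part on the partition (3). This gives the optimal risk for both the mean and the covariance, and the exact sample size below which correlations should be ignored.

The results assume normal errors, so the lower bounds also apply to the worst case over any larger error model. They are asymptotic, and they do not determine the risk at a jump. The minimization (4) is combinatorial, and we have not shown that it can be carried out in polynomial time.

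## Appendix: Proofs of the Theorems

### A.1. Preliminaries

We write $H$ for entropy, $h$ for differential entropy and $D$ for Kullback–Leibler divergence. For matrices, $D(B\|B')$ refers to the corresponding centered normal laws. Constants $K$ depend only on $c$, $G$ and any displayed subscripts. If $B$ is a function of $U$, put
$$\kappa(Z,U;B)=E\,D\big(P_{Z\mid U}\,\|\,N(0,B)\big).$$

In each dimension, $\mathcal C$ is convex and closed under $B\mapsto B_{\mathcal P}$. The rows of its members have norm at most $c$. The formula for the normal divergence gives
$$K^{-1}\|B-B'\|^2\le D(B\|B')\le K\|B-B'\|^2\qquad(B,B'\in\mathcal C).\tag{A1}$$
For positive definite $B$ and $B'$ with $B'=B'_{\mathcal P}$, it also gives
$$D(B\|B')=D(B\|B_{\mathcal P})+D(B_{\mathcal P}\|B'),\qquad D(B\|B_{\mathcal P})=\tfrac12\log\frac{\det B_{\mathcal P}}{\det B}.\tag{A2}$$
A centered law $\nu$ with covariance $B$ satisfies $D(\nu\|N(0,B'))\ge D(B\|B')$. Hence, if $Z\sim N(0,C)$ given $(C,U)$ and $B,C\in\mathcal C$,
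$$E\|E(C\mid U)-B\|^2\le K\kappa(Z,U;B).\tag{A3}$$

We use three published results.

* **Transport inequality** (Talagrand, 1996). For $B\in\mathcal C$, any law $\nu$ can be coupled with $N(0,B)$ at mean squared distance at most $2cD(\nu\|N(0,B))$.
* **HSI inequality** (Ledoux et al., 2015, Theorem 2.2). Let $\nu$ be centered with smooth density $f$. Let $\mathcal T$ be a Stein kernel, meaning that $\int x\cdot\nabla g\,d\nu=\int{\rm tr}(\mathcal T\nabla^2g)\,d\nu$ for test functions $g$. With $s^2=\int\|\mathcal T-I\|^2d\nu$ and $J=\int|x+\nabla\log f|^2d\nu$,
$$D(\nu\|N(0,I))\le\tfrac12s^2\log(1+J/s^2)\le\tfrac12 s\sqrt J .$$
* **Derivative identities** (Guo et al., 2005; Verdú, 2010). Let $\zeta$ be an independent standard normal vector. Then $\frac{d}{da}I(\theta;\sqrt a\,\theta+\zeta)=\frac12{\rm mmse}(\theta\mid\sqrt a\,\theta+\zeta)$. When $\sqrt a\,\zeta$ is added to a vector, the derivative of its entropy is half its Fisher information. When it is added to two vectors, the derivative of their divergence is minus half their relative Fisher information.

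If $\vartheta$ has law $\nu$ and is observed as $y$ in $N(0,B)$ noise, with $B\in\mathcal C$, then
$$|E(\vartheta\mid y)-y|^2\le c^2\int|y-x|^2d\nu(x).\tag{A4}$$
Indeed, the likelihood is a decreasing function of $(y-x)'B^{-1}(y-x)$, so the posterior mean of this form is at most its prior mean.

The function $r$ is permutation invariant and nondecreasing in the positive semidefinite order. Also
$$r(B)\le r(B_{\mathcal P}),\tag{A5}$$
because the Bayes rule for $B_{\mathcal P}$ acts block by block and has the same risk under $B$.

Finally, let $\vee$ denote the finest common coarsening. Every partition $\mathcal Q$ satisfies
$$d(\mathcal Q)-d(\mathcal Q\vee\mathcal P_t)\ge t\,(|\mathcal Q|-|\mathcal Q\vee\mathcal P_t|).\tag{A6}$$
This property of principal partitions is standard, and we recall the proof. Take $A\in\mathcal P_t$ and merge the blocks $A_1,\dots,A_\ell$ of $\mathcal Q$ that meet it. The decrease in $d$ is the divergence between the joint law of the $\ell$ subvectors and the product of their laws. By data processing, it is at least the same divergence for the sets $A_i\cap A$. That divergence is at least $t(\ell-1)$, since otherwise splitting $A$ would improve $\mathcal P_t$. Repeating this for each $A$ proves (A6). Taking $\mathcal Q=\mathcal P_{t'}$ with $t'<t$ shows that $\mathcal P_t$ refines $\mathcal P_{t'}$.

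### A.2. Proof of Theorem 2.1

**Upper bound.** Fix $\mathcal P$ and an integer $q$. In each dimension up to $q$, choose a finite $q^{-1}$-net of $\mathcal C$, and let $N_q$ be the total number of net points. Form $\tilde\Sigma$ from $\Sigma_{\mathcal P}$ by rounding each block of size at most $q$ to its net. Put
$$B_{ab}=\tilde\Sigma_{\tau(a)\tau(b)},\qquad\mathcal Q=\tau^{-1}(\mathcal P),\qquad V=(B,\mathcal Q).\tag{A7}$$
The number $\ell$ of rounded blocks is at least $|\mathcal P|-p/q$. Exchanging equal rounded blocks gives at least $\ell!/N_q^{\ell}$ permutations that fix $(\tilde\Sigma,\mathcal P)$. Hence $H(V)\le(p-\ell)\log p+p\log N_q$.

Let $q\to\infty$ so slowly that $\log N_q=o(\log p)$. Then $\|\tilde\Sigma-\Sigma_{\mathcal P}\|^2=o(p)$, and (A1)–(A2) give $D(\Sigma\|\tilde\Sigma)=d(\mathcal P)+o(p)$. Set $a_j=\kappa(Z_j,(V,Z_{1:j-1});B)$, so that
$$I(\tau;Z_j\mid V,Z_{1:j-1})=D(\Sigma\|\tilde\Sigma)-a_j .$$
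The left side is nonincreasing in $j$ by exchangeability, so $0\le a_1\le a_2\le\cdots$. The chain rule now gives
$$I(\tau;Z_{1:m})+H(V\mid Z_{1:m})+\sum_{j\le m}a_j\le m\,d(\mathcal P)+(p-|\mathcal P|)\log p+o(p\log p).\tag{A8}$$
This proves the upper bound.

**Lower bound.** We need three lemmas. The first says that a new observation is nearly normal if it hardly changes the posterior mean of the covariance.

**Lemma A.1.** *Let $C$ be any random matrix in $\mathcal C$, and let $Z\sim N(0,C)$ given $(C,U)$. Put $M=E(C\mid U)$ and $M^+=E(C\mid U,Z)$. Then*
$$\tfrac12E\log\det(2\pi eM)-h(Z\mid U)=\kappa(Z,U;M)\le K\big(p\,E\|M^+-M\|^2\big)^{1/2}.$$

*Proof.* The equality holds because $M$ is the conditional covariance of $Z$. Condition on $U$. Gaussian integration by parts shows that $M^{-1/2}M^+M^{-1/2}$ is a Stein kernel for $M^{-1/2}Z$. The score of this vector at $x$ is a posterior average of $-M^{1/2}C^{-1}M^{1/2}x$, so $J\le c^4p$. Apply the HSI inequality and average over $U$. ∎

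The second lemma allows side information that depends on the data. It uses the entropy comparison method of Polyanskiy and Wu (2016).

**Lemma A.2.** *Let $V$ take finitely many values, and let $Z\sim N(0,C)$ given $(\tau,V,Z_{1:m})$. With $J=I(V;Z_{1:m}\mid\tau)$,*
$$h(Z_{1:m}\mid V)\ge m\,h(Z\mid V,Z_{1:m})-J-K\sqrt{mpJ}.$$

*Proof.* Put $U_j=(V,Z_{1:j-1})$ and $J_j=\kappa(Z_j,(\tau,U_j);C)$. By the chain rule, $\sum_jJ_j=J$. Let $f$ be the density of $Z$ given $U_j$. It is a mixture of the $N(0,C)$ densities, so $|\nabla\log f(x)|\le c|x|$. Convexity of divergence gives
$$h(Z_j\mid U_j)\ge-E\log f(Z_j)-J_j .$$
Given $(\tau,U_j)$, couple $Z_j$ with $Z'\sim N(0,C)$ so that $E|Z_j-Z'|^2\le2cJ_j$. Both vectors have second moment at most $cp$, so $E|\log f(Z_j)-\log f(Z')|\le K\sqrt{pJ_j}$. Moreover,
$$-E\log f(Z')=h(Z\mid U_j)\ge h(Z\mid V,Z_{1:m}).$$
Sum over $j$ and apply the Cauchy–Schwarz inequality. ∎

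The third lemma produces the partition. After a little extra information is revealed, the posterior mean of $C$ either moves appreciably or is nearly block diagonal.

**Lemma A.3.** *Let $U$ be jointly distributed with $\tau$, and let $0<\epsilon<1$. There are a finite-valued random variable $W$, a function $V$ of $W$, and a partition $\mathcal Q$ determined by $V$, with the following properties. Writing $M=E(C\mid U)$ and $M'=E(C\mid U,W)$,*

*(a) $H(W\mid U)\le\epsilon p\log p+K_\epsilon p$;*

*(b) $H(V\mid\tau)\le K_\epsilon p$;*

*(c) $H(\tau\mid V)\le E|\mathcal Q|\log p+K_\epsilon p$;*

*(d) $E\|M'-M'_{\mathcal Q}\|^2\le Kp\sqrt\epsilon+K(p\,E\|M'-M\|^2)^{1/2}$.*

*Proof.* Let $\Gamma$ be the graph joining $a\ne b$ when $|M_{ab}|>\epsilon$ and $|C_{ab}|>\epsilon$. Write $\Gamma(a)$ for the component of $a$. Independently of everything else, let the set $L$ contain each index independently with probability $\epsilon$. Define
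$$g(a,j)=\epsilon^{-1}\sum_{b\in L\setminus\Gamma(a)}M_{ab}\Sigma_{j,\tau(b)},\qquad F=\{a:|g(a,\tau(a))|>\epsilon\}.$$
Take $V=(\Gamma,F,\tau|_F)$ and $W=(V,L,\tau|_L)$. Let $\mathcal Q$ consist of the components of $\Gamma$, with all those that meet $F$ merged into one block $A_0$. We repeatedly use that a row of a matrix in $\mathcal C$ has at most $\Delta=c^2/\epsilon^2$ entries exceeding $\epsilon$ in absolute value.

(a) Given $U$, the graph $\Gamma$ is a subgraph of a known graph with degrees at most $\Delta$. Thus $(\Gamma,F,L)$ has conditional entropy at most $K_\epsilon p$, and $\tau|_L$ adds at most $\epsilon p\log p$. Together with $U$, these variables determine $g$. For each $a$ we have $g(a,\cdot)=\epsilon^{-1}\Sigma v$ with $|v|\le c$, so $\sum_jg(a,j)^2\le c^4/\epsilon^2$. For $a\in F$, this leaves at most $c^4/\epsilon^4$ possible values of $\tau(a)$.

(b) Given $\tau$, the graph $\Gamma$ is again a subgraph of a known graph with degrees at most $\Delta$. The set $F$ has at most $2^p$ values.

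(c) Given $V$, choose the value of $\tau$ at one vertex of each component that misses $F$. There are at most $p^{|\mathcal Q|}$ choices. Now extend $\tau$ along spanning trees. Each step has at most $\Delta$ choices, because $|\Sigma_{\tau(a)\tau(b)}|>\epsilon$ on every edge.

(d) Put $s_a=\sum_{b\notin\Gamma(a)}M_{ab}C_{ab}$. Given $(\tau,U)$, the variable $g(a,\tau(a))$ has mean $s_a$. Its variance is at most
$$\epsilon^{-1}\sum_{b\notin\Gamma(a)}M_{ab}^2C_{ab}^2\le\epsilon\sum_b(M_{ab}^2+C_{ab}^2)\le2c^2\epsilon .$$
For $a\notin A_0$ we have $s_a\le\epsilon+|s_a-g(a,\tau(a))|$. Therefore $E\sum_{a\notin A_0}s_a\le Kp\sqrt\epsilon$.

The set $\Omega=\{(a,b):a\notin A_0,\ b\notin\Gamma(a)\}$ is determined by $W$. It contains $(a,b)$ or $(b,a)$ whenever $a$ and $b$ lie in different blocks of $\mathcal Q$. Hence
$$\tfrac12E\|M'-M'_{\mathcal Q}\|^2\le E\sum_\Omega (M'_{ab})^2=E\sum_\Omega M'_{ab}C_{ab}\le E\sum_{a\notin A_0}s_a+\big(c^2p\,E\|M'-M\|^2\big)^{1/2}.\qquad∎$$

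We now reveal information until the posterior mean stabilizes, as in the pinning argument of Montanari (2008). Fix an integer $T\ge2$, and put $\epsilon=T^{-2}$ and $U_0=Z_{1:m}$. For $i=1,\dots,T$, apply Lemma A.3 to $U_{i-1}$ to obtain $W_i$. Then draw a fresh $Z^{(i)}\sim N(0,C)$ and put $U_i=(U_{i-1},W_i,Z^{(i)})$.

The martingale $E(C\mid U_i)$ has squared norm at most $c^2p$. So for some nonrandom $i$, its $i$th increment has mean square at most $c^2p/T$. The same bound holds for the two orthogonal parts of that increment, due to $W_i$ and to $Z^{(i)}$. Let $V$, $\mathcal Q$ and $M'$ be the objects of Lemma A.3 at this step, and put $h_0=\frac12\log\det(2\pi e\Sigma)$. Then
$$\begin{aligned}h(Z^{(i)}\mid V,Z_{1:m})&\ge h(Z^{(i)}\mid U_{i-1},W_i)\\&\ge\tfrac12E\log\det(2\pi eM'_{\mathcal Q})-KpT^{-1/2}\\&\ge h_0+E\,d(\tau(\mathcal Q))-KpT^{-1/2}.\end{aligned}$$
The second line uses Lemma A.1, part (d), and (A1)–(A2). The third uses $M'_{\mathcal Q}=E(C_{\mathcal Q}\mid U_{i-1},W_i)$ and the concavity of $\log\det$.

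Since $h(Z_{1:m}\mid V,\tau)\le mh_0$, Lemma A.2 and part (b) give
$$I(\tau;Z_{1:m}\mid V)\ge m\,E\,d(\tau(\mathcal Q))-KmpT^{-1/2}-K_Tp\sqrt m .$$
Part (c) and $\log p!\ge p\log p-p$ give
$$I(\tau;V)\ge(p-E|\mathcal Q|)\log p-K_Tp .$$
Each fresh observation carries conditional information at most $\frac p2\log(2\pi ec)-h_0\le p\log c$. Part (a) therefore gives
$$I(\tau;V\mid Z_{1:m})\le I(\tau;U_T\mid U_0)\le T^{-1}p\log p+K_Tp .$$
Substitute these three bounds into
$$I(\tau;Z_{1:m})=I(\tau;V)+I(\tau;Z_{1:m}\mid V)-I(\tau;V\mid Z_{1:m}).$$
The main term is the expectation of $m\,d(\tau(\mathcal Q))+(p-|\mathcal Q|)\log p$, which is at least the minimum over all partitions. Divide by $p\log p$, let $p\to\infty$, and then let $T\to\infty$. This proves Theorem 2.1. ∎

### A.3. Proof of Theorem 2.2

We first show that noise within divergence $o(p)$ of a normal law gives almost the same Bayes risk.

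**Lemma A.4.** *Let $(C,U,Z)$ be as in Lemma A.1 and independent of $\theta$. Let $B\in\mathcal C$ be a function of $U$, and put $\kappa=\kappa(Z,U;B)$. For $0<\xi<1$,*
$$E\,r((1-\xi)B)-K_\xi(\kappa/p)^{1/4}\le p^{-1}{\rm mmse}(\theta\mid\theta+Z,U)\le E\,r((1+\xi)B)+K_\xi(\kappa/p)^{1/4}.$$

*Proof.* We may assume $0<\kappa\le p$, since the other cases are immediate. Given $U$, couple $Z$ with $Z^0\sim N(0,B)$ so that $E|Z-Z^0|^2\le2c\kappa$. Suppose that $(\vartheta,T)$ is independent of $(Z,Z^0)$ given $U$, and that $E|\vartheta|^2\le Kp$. We claim that
$$|h(\vartheta+Z\mid T,U)-h(\vartheta+Z^0\mid T,U)|\le K\sqrt{p\kappa}.\tag{A9}$$
Let $f$ be the density of $\vartheta+Z^0$ given $(T,U)$. By (A4),
$$|\nabla\log f(y)|\le K\{|y|+E(|\vartheta|^2\mid T,U)^{1/2}\}.$$
Thus the expectations of $\log f$ at the two sums differ by at most $K\sqrt{p\kappa}$. By data processing, $-E\log f(\vartheta+Z)$ exceeds $h(\vartheta+Z\mid T,U)$ by an amount in $[0,\kappa]$. This proves (A9).

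*Lower bound.* Put $Y=\theta+Z$, $Y^0=\theta+Z^0$ and $T=\sqrt\alpha\,\theta+\zeta$, where $\alpha=\xi/c$. We have
$$I(\theta;T\mid Y,U)=h(T)-h(\zeta)+h(Y\mid T,U)-h(Y\mid U).$$
By (A9), replacing $Y$ by $Y^0$ changes this by at most $K\sqrt{p\kappa}$. The first derivative identity gives
$$I(\theta;T\mid Y,U)\le\tfrac\alpha2\,{\rm mmse}(\theta\mid Y,U),\qquad I(\theta;T\mid Y^0,U)\ge\tfrac\alpha2\,p\,E\,r\big((B^{-1}+\alpha I)^{-1}\big).$$
The bound follows because $(B^{-1}+\alpha I)^{-1}\succeq(1-\xi)B$.

*Upper bound.* Now let $\alpha=\xi(\kappa/p)^{1/4}/(2c)$. For $0\le a\le2\alpha$, put
$$Z_a=Z+\sqrt a\,B\zeta,\qquad Y_a=\theta+Z_a,\qquad B_a=B+aB^2 .$$
Let $\rho_a$ and $s_a$ be the scores of $Z_a$ and $Y_a$ given $U$, evaluated at these vectors. Then $s_a=E(\rho_a\mid Y_a,U)$ and $E|s_a|^2\le E|\rho_a|^2\le cp$. The function $\Phi(a)=h(Y_a\mid U)$ has derivative $\frac12E|Bs_a|^2$. It is concave, since adding noise reduces Fisher information.

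Put $e_a=\rho_a+B_a^{-1}Z_a$. The derivative of $\kappa(Z_a,U;B_a)$ is $-\frac12E|Be_a|^2$. Hence some $a\in[0,\alpha]$ satisfies $E|e_a|^2\le K\kappa/\alpha$. Also,
$$E(Z_a\mid Y_a,U)=-B_as_a+B_aE(e_a\mid Y_a,U),$$
and the coupling gives $E|Z|^2=E\,{\rm tr}B+O(\sqrt{p\kappa})$. For this $a$, therefore,
$$\begin{aligned}{\rm mmse}(\theta\mid Y,U)\le{\rm mmse}(\theta\mid Y_a,U)&=E|Z_a|^2-E|E(Z_a\mid Y_a,U)|^2\\&=E\,{\rm tr}B-2\Phi'(a)+O\big(\alpha p+\sqrt{p\kappa/\alpha}\big).\end{aligned}$$
Define $\Phi_0$ in the same way from $Z^0$. In that case $e_a$ vanishes identically, so
$$p\,E\,r(B_{2\alpha})=E\,{\rm tr}B-2\Phi_0'(2\alpha)+O(\alpha p).$$
Concavity and (A9) give
$$\Phi'(a)\ge\frac{\Phi(2\alpha)-\Phi(\alpha)}{\alpha}\ge\Phi_0'(2\alpha)-K\sqrt{p\kappa}/\alpha .$$
Combine the last three displays and use $B_{2\alpha}\preceq(1+\xi)B$. ∎

Apply the lemma to nonrandom matrices, enlarging $c$ if necessary, and use (A1). For $B,B'\in\mathcal C$ and $0<u<v$, we obtain
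$$r(uB)\le r(vB')+K_{u,v}\big(\|B-B'\|^2/p\big)^{1/4}.\tag{A10}$$

To prove the theorem, take $t=\lambda\pm\xi$, $\mathcal P=\mathcal P_t$ and $m=\lfloor\log p/t\rfloor$. Define $V=(B,\mathcal Q)$ by (A7). Since $0\le d\le p\log c$, the partition $\mathcal P$ attains the minimum in Theorem 2.1 up to $O(p)$. Comparing that theorem with (A8) gives
$$H(V\mid Z_{1:m})+\sum_{j\le m}a_j=o(p\log p).\tag{A11}$$

**Lower bounds.** Let $t=\lambda-\xi$, so that $m-n$ is positive and of order $\log p$. The $a_j$ are nondecreasing, so (A11) yields $a_n\le a_{n+1}=o(p)$. Reveal $V$ in (2), and apply Lemma A.4 with $U=(V,Z_{1:n-1})$. Together with (A10), this gives
$$R^*(\Sigma)\ge r((1-\xi/2)\tilde\Sigma)-o(1)\ge r((1-\xi)\Sigma^{(t)})-o(1).$$

For the covariance, note that the data can be simulated from $Z_{1:n}$. By (A3), $E\|E(C\mid V,Z_{1:n})-B\|^2\le Ka_{n+1}=o(p)$. Hence
$$pR^*_{\rm cov}(\Sigma)\ge E\|C-B\|^2-o(p)=\|\Sigma-\Sigma^{(t)}\|^2-o(p).$$

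**Upper bounds.** Let $t=\lambda+\xi$, so that $n-m$ is positive and of order $\log p$. Put $M_j=E(C\mid Z_{1:j})$. By (A11),
$$\sum_{j=m}^{n-1}\Big\{I(V;Z_{j+1}\mid Z_{1:j})+E\|M_{j+1}-M_j\|^2\Big\}\le H(V\mid Z_{1:m})+c^2p=o(p\log p).$$
Choose $j$ for which the summand is $o(p)$. Lemma A.1 gives $\kappa(Z_{j+1},Z_{1:j};M_j)=o(p)$. By (2), exchangeability and Lemma A.4,
$$R^*(\Sigma)\le E\,r((1+\xi/2)M_j)+o(1).$$

Adding $V$ to the conditioning increases this $\kappa$ by exactly $I(V;Z_{j+1}\mid Z_{1:j})=o(p)$. So (A3) shows that $M'=E(C\mid V,Z_{1:j})$ satisfies $E\|M'-M_j\|^2=o(p)$. Moreover,
$$M'_{\mathcal Q}-B=E(C_{\mathcal Q}-B\mid V,Z_{1:j}),\qquad\|C_{\mathcal Q}-B\|^2=o(p).$$
It follows that $E\|(M_j)_{\mathcal Q}-C_{\mathcal Q}\|^2=o(p)$. The matrix $C_{\mathcal Q}$ is a permutation of $\Sigma^{(t)}$, so (A5) and (A10) give
$$E\,r((1+\xi/2)M_j)\le E\,r\big((1+\xi/2)(M_j)_{\mathcal Q}\big)\le r((1+\xi)\Sigma^{(t)})+o(1).$$
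Finally,
$$pR^*_{\rm cov}(\Sigma)\le E\|C-M_j\|^2=E\|C-M'\|^2+o(p)\le E\|C-B\|^2+o(p),$$
and the right side is $\|\Sigma-\Sigma^{(t)}\|^2+o(p)$. ∎

### A.4. Proof of Corollary 2.1

(I) Splitting an index $j$ off a block $A$ raises $d$ by $\frac12\log\{\Sigma_{jj}(\Sigma_A^{-1})_{jj}\}$. By the Kantorovich inequality, this is at most $\lambda^*$. Hence $\mathcal P_t$ consists of singletons for $t>\lambda^*$.

Choose $\lambda>\lambda^*$ with $n\le\lfloor\log p/\lambda\rfloor$ for large $p$. Monotonicity in $n$ and Theorem 2.2 give $R^*(\Sigma)\ge r((1-\xi)\,{\rm diag}\,\Sigma)-o(1)$ for all small $\xi$. Let $\xi\to0$, using the continuity of the scalar Bayes risk in the noise variance.

If all variances are equal, the scalar Bayes rule attains the bound. If $n\to\infty$, use that rule with the sample variances truncated to $[1/c,c]$. Its risk is $r({\rm diag}\,\Sigma)+o(1)$ by the argument in Step 3 of A.5.

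(II) Let $\Sigma$ consist of $2\times2$ blocks with diagonal entries $(c+c^{-1})/2$ and off-diagonal entries $(c-c^{-1})/2$. If $p$ is odd, add one independent coordinate with the same variance. Merging two blocks of a partition that separate a pair lowers $d$ by at least $\lambda^*$, so $\Sigma^{(t)}=\Sigma$ for $t<\lambda^*$. Monotonicity in $n$ and Theorem 2.2 give $R^*(\Sigma)\le r(\Sigma)+o(1)$. The claim follows from the strict concavity of $x\mapsto sx/(s+x)$. ∎

### A.5. Proof of Theorem 3.1

In this proof, $O(\cdot)$ and $o(\cdot)$ terms may depend on $k$.

**Step 1: the selected blocks are accurately estimated.** Put $m=n-1$ and $D_A=D(S_A\|\Sigma_A)$, where $|A|=b\le k$. The matrix $\Sigma_A^{-1/2}S_A\Sigma_A^{-1/2}$ has the Wishart density
$$\gamma_m(\det T)^{-(b+1)/2}e^{-mD(T\|I)},\qquad\gamma_m=\frac{\{m/(2e)\}^{mb/2}}{\Gamma_b(m/2)},$$
where $\Gamma_b$ is the multivariate gamma function. The same formula with $k$ in place of $m$ is also a density. Stirling's formula therefore gives
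$$E\exp\{(m-k)D_A\}=\gamma_m/\gamma_k=O(n^{k^2}).\tag{A12}$$

Join $i\neq j$ when $|\Sigma_{ij}|>1/n$. This graph has degrees at most $c^2n^2$. Let $\nu(A)$ be the number of components that it induces on $A$. A set containing $j$ can be listed starting from $j$, so that each later element either starts a new component or is adjacent to an earlier element. Consequently,
$$\sum_{A\ni j,\ |A|\le k}p^{1-\nu(A)}\le k(1+kc^2n^2)^k .$$
Put $t_0=\log p/(m-k)$ and
$$w_j=\max_{A\ni j,\ |A|\le k}\{D_A-t_0(\nu(A)-1)\}\ \ge 0 .$$
The two preceding bounds give $E\exp\{(m-k)w_j\}\le n^{O(1)}$. By Jensen's inequality, $Ew_j=O(\log n/n)$.

Let $\mathcal P'$ split each block of $\hat{\mathcal P}$ into its components, and put $N=|\mathcal P'|-|\hat{\mathcal P}|$. Then
$$D(S_{\hat{\mathcal P}}\|\Sigma_{\hat{\mathcal P}})\le t_0N+\sum_jw_j.\tag{A13}$$
The operator norm of $\Sigma_{\hat{\mathcal P}}-\Sigma_{\mathcal P'}$ is at most $k/n$. The optimality of $\hat{\mathcal P}$ and (A2) thus give
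$$\hat tN\le D(S_{\hat{\mathcal P}}\|S_{\mathcal P'})\le D(S_{\hat{\mathcal P}}\|\Sigma_{\mathcal P'})\le D(S_{\hat{\mathcal P}}\|\Sigma_{\hat{\mathcal P}})+O\{(p+{\rm tr}\,S)/n\}.$$
Since $\hat t-t_0\sim\lambda n^{-1/2}$, combining this with (A13) yields $EN=O(pn^{-1/2}\log n)$. Using (A13) again,
$$E\,D(S_{\hat{\mathcal P}}\|\Sigma_{\hat{\mathcal P}})=o(p).\tag{A14}$$

**Step 2: the selected partition is nearly optimal.** With $f(x)=x-1-\log x$, we have $|\log x|\le K\{f(x)+f(x)^{1/2}\}$. Apply this to the eigenvalues of $\Sigma_{\hat{\mathcal P}}^{-1}S_{\hat{\mathcal P}}$. By (A14),
$$E|\log\det S_{\hat{\mathcal P}}-\log\det\Sigma_{\hat{\mathcal P}}|=o(p).$$
By (A12), the same holds for a fixed partition attaining $\phi_k(\lambda)$. Comparing the two partitions in (4) gives
$$E\{d(\hat{\mathcal P})+\lambda(p-|\hat{\mathcal P}|)\}\le\phi(\lambda)+\varepsilon_kp+o(p).$$

Let $\mathcal R=\hat{\mathcal P}\vee\mathcal P_{\lambda+\xi}$. Its criterion value at $\lambda$ is at least $\phi(\lambda)$. By (A6),
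$$\frac{\xi}{\lambda+\xi}E\{d(\hat{\mathcal P})-d(\mathcal R)\}\le E\{d(\hat{\mathcal P})-d(\mathcal R)-\lambda(|\hat{\mathcal P}|-|\mathcal R|)\}\le\varepsilon_kp+o(p).$$
Now $d(\hat{\mathcal P})-d(\mathcal R)=D(\Sigma_{\mathcal R}\|\Sigma_{\hat{\mathcal P}})$, and $\mathcal R$ is coarser than $\mathcal P_{\lambda+\xi}$. Hence (A1), (A10) and (A5) give
$$E\,r(\Sigma_{\hat{\mathcal P}})\le r\big((1+\xi)\Sigma^{(\lambda+\xi)}\big)+K_{\lambda,\xi}\,\varepsilon_k^{1/4}+o(1).\tag{A15}$$

**Step 3: the plug-in error is negligible.** Fix $u$. Replacing $\min(S_{jj},k)$ by $\Sigma_{jj}$ changes $\hat\psi(u)$ by $o(1)$ in $L^1$. Given $\theta$, the resulting average has mean $p^{-1}\sum_je^{iu\theta_j}$, and its variance is $O(1/p)$ by the Gaussian Poincaré inequality. Thus $\hat\psi(u)\to\psi_G(u)$ in probability.

Moreover, $|Y|^2/p-\int x^2dG-{\rm tr}\,\Sigma/p\to0$ in $L^1$. So $G$ is feasible with probability tending to one, and the second moment of $\hat G$ is bounded in probability. It follows that $\hat G\to G$ weakly in probability.

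Put $\tilde\theta_A=\eta_{G,\Sigma_A}(Y_A)$ for $A\in\hat{\mathcal P}$. Since $S$ is independent of $(\theta,Y)$,
$$p^{-1}E|\tilde\theta-\theta|^2=E\,r(\Sigma_{\hat{\mathcal P}}).$$
Now let $A$ be the block containing a uniformly chosen index. Then
$$p^{-1}E|\sqrt n\,\hat\mu-\tilde\theta|^2\le E\big|\eta_{\hat G,\hat\Sigma_A}(Y_A)-\eta_{G,\Sigma_A}(Y_A)\big|^2 .$$
By (A14), $\hat\Sigma_A-\Sigma_A\to0$ in probability. The vectors $Y_A$ are tight, and $\eta_{H,B}(y)$ is jointly continuous in $(H,B,y)$ in each dimension up to $k$. The last integrand therefore tends to zero in probability.

By (A4), with $k$ in place of $c$, that integrand is at most $K_k(1+|Y_A|^2+|Y|^2/p)$. This bound is uniformly integrable, because $A$ is independent of $Y$ and has at most $k$ elements. Hence $R(\hat\mu,\Sigma)=E\,r(\Sigma_{\hat{\mathcal P}})+o(1)$, and (A15) completes the proof. ∎

## References

Berger, J., Bock, M. E., Brown, L. D., Casella, G. and Gleser, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* 5, 763–771.

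Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

Bodnar, T., Okhrin, O. and Parolya, N. (2019). Optimal shrinkage estimator for high-dimensional mean vector. *J. Multivariate Anal.* 170, 63–79.

Chan, C., Al-Bashabsheh, A., Zhou, Q., Kaced, T. and Liu, T. (2016). Info-clustering: a mathematical theory for data clustering. *IEEE Trans. Mol. Biol. Multi-Scale Commun.* 2, 64–91.

Chen, J., Deb, N. and Ignatiadis, N. (2026). Normal approximations in nonparametric empirical Bayes. arXiv:2605.31599.

Chételat, D. and Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.* 40, 3137–3160.

Dai, O. E., Cullina, D. and Kiyavash, N. (2019). Database alignment with Gaussian features. arXiv:1903.01422.

Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. arXiv:0802.1319.

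Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 1261–1282.

Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Han, Y., Rigollet, P. and Stepaniants, G. (2023). Covariance alignment: from maximum likelihood estimation to Gromov–Wasserstein. arXiv:2311.13595.

Hannan, J. F. and Robbins, H. (1955). Asymptotic solutions of the compound decision problem for two completely specified distributions. *Ann. Math. Statist.* 26, 37–51.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25, 256–306.

Lee, D. Z., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

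*Matching Gaussian databases with unknown geometry: from database alignment to graph alignment* (2026). arXiv:2612.35029.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 385–403.

Narayanan, H. (1991). The principal lattice of partitions of a submodular function. *Linear Algebra Appl.* 144, 179–216.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* 62, 3992–4002.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.

Tong, T., Chen, L. and Zhao, H. (2012). Improved mean estimation and its application to diagonal discriminant analysis. *Bioinformatics* 28, 531–537.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* 56, 3712–3720.

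Wang, C., Tong, T., Cao, L. and Miao, B. (2014). Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices. *J. Multivariate Anal.* 125, 222–232. arXiv:1211.1456.

Wang, R. and Hu, J. (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.
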